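# Generalized Subconvexity with Restricted Weights in Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

Generalized subconvexlikeness of a set $A$ with respect to a cone $K$ can be tested by a two-point inequality involving a weight $\lambda\in(0,1)$. We determine which sets of weights make the test conclusive. Let $K$ be a nontrivial closed pointed convex cone in $\mathbb R^n$, $n\ge2$, and let $L$ consist of the numbers $\pm\log(\lambda/(1-\lambda))$ for the tested weights. If $K$ is solid, the test is conclusive for all $A$ exactly when $L$ is relatively dense. If $K$ is not solid, it is conclusive for all $A$ exactly when $L=\mathbb R$, and for all bounded $A$ exactly when $L$ meets the difference of any two sets that are unbounded above. For measurable $L$ this last condition forces density at least $1/2$, and the constant is sharp. If $A$ and $K$ are semialgebraic and $A$ is bounded, one weight suffices. We also treat the partial notion and derive multiplier rules.

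*Keywords:* Vector optimization, generalized subconvexlikeness, midpoint convexity, alternative theorem, difference sets

*2020 Mathematics Subject Classification:* 90C26, 90C29, 52A01, 05D10

## 1. Introduction and Preliminaries

Convexity can often be checked at midpoints alone. Green and Gustin [1] showed that a set closed under convex combinations with prescribed weights is dense in its convex hull (see [18] for a recent extension). In the same way, one weight is enough for the basic minimax and alternative theorems under Fan's convexlikeness [2] and Jeyakumar's subconvexlikeness [7]. This has been developed by König, Paeck, Illés and Kassay, among others [4, 8, 11].

Yang [9] introduced generalized convexlikeness and subconvexlikeness, in which a convex combination of two points need only dominate a positive *multiple* of a third. Adán and Novo [12] carried these notions to real linear spaces and added a partial version for product cones, later extended to set-valued maps in [15]. Related hypotheses were studied by Yang, Li and Wang [13] and by Flores-Bazán, Hadjisavvas and Vera [14]. These are conditions on the whole generated cone.

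Proposition 2.4 of [12] lists two-point inequalities for all the notions of that paper. The ordinary ones come in two forms, "for all $\lambda$" and "for some $\lambda$", but the generalized ones come only in the first. It is observed there that a nearly convex cone is convex. This does not settle the second form, because rescaling two points of the cone back into the set changes the weight. We therefore ask: *for which sets of weights does the two-point inequality imply generalized subconvexlikeness?* We know of no earlier treatment of this question.

One weight is not enough, even for a $C^\infty$ arc in the plane. The exact answer depends on the cone and on the regularity of the set, and is given in Theorem 2.6. For example, with a solid cone the weights $2^{-k}$ suffice, while the weights $1/k!$ do not. With equality constraints no weight can be omitted, apart from the symmetry $\lambda\leftrightarrow1-\lambda$, although for bounded sets and closed cones the weights in any interval $(0,\delta)$ suffice. Section 2 proves this classification. Section 3 shows that the condition for bounded sets has a sharp density threshold. Section 4 gives the resulting necessary conditions of weak efficiency.

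Let $Y$ be a real linear space, $K\subset Y$ a convex cone containing $0$, and $A\subset Y$ a nonempty set. The cone is *nontrivial* if $\{0\}\ne K\ne Y$. We write $\operatorname{cone}(A)=\{\alpha a:\alpha\ge0,\ a\in A\}$. As in [12], $\operatorname{cor}$ and $\operatorname{icr}$ denote the core and the intrinsic core, and $K'$ is the positive dual cone. The cone is *solid* if $\operatorname{cor}(K)\ne\emptyset$, and then $\operatorname{icr}(K)=\operatorname{cor}(K)$.

Throughout, $W$ is one of the sets
$$K,\qquad \operatorname{icr}(K),\qquad \operatorname{cor}(K_1)\times K_2\quad(\text{when }K=K_1\times K_2\subset Y_1\times Y_2),$$
and is assumed nonempty. We put
$$B=\operatorname{cone}(A)+W.$$
If $B$ is convex, $A$ is called, respectively, *generalized convexlike* (GCL), *generalized subconvexlike* (GSCL) or *partial generalized subconvexlike* (PGSCL). In all three cases
$$W\subset K\cap B,\qquad W+K\subset W,\qquad B+K\subset B,\qquad tW=W,\quad tB=B\quad(t>0).$$

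We need three further notions.

1. A set $L\subset\mathbb R$ is *relatively dense* if $\operatorname{dist}(\cdot,L)$ is bounded on $\mathbb R$.
2. We call $L$ *balancing* if $L\cap(U-V)\ne\emptyset$ whenever $U,V\subset\mathbb R$ are both unbounded above.
3. *Definable* means definable in a fixed o-minimal expansion of the real field [10]. Semialgebraic sets are definable. In the structure $\mathbb R_{\rm an}$, so is the image of a compact semialgebraic set under a map that is real analytic on a neighbourhood of it.

We use the following facts from [10]. A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable function of one variable is piecewise continuous and monotone, with finitely many pieces. A definable family of nonempty sets has a definable selection.

## 2. Generalized subconvexity with restricted weights

Fix a nonempty set $\Lambda\subset(0,1)$ and put
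$$L=\Big\{\pm\log\frac{\lambda}{1-\lambda}:\lambda\in\Lambda\Big\}.$$
Every nonempty symmetric subset of $\mathbb R$ arises in this way.

**Definition 2.1.** *The set $A$ passes the* $\Lambda$-test *(for $W$) if*
$$\lambda a+(1-\lambda)b+W\subset\operatorname{cone}(A)+W\qquad\text{for all }a,b\in A,\ \lambda\in\Lambda.$$

Equivalently, $a+e^\ell b+W\subset B$ for all $a,b\in A$ and $\ell\in L$. If $B$ is convex, then $A$ passes every such test.

These are the conditions 3(b), 4(b) and 6(b) of [12, Proposition 2.4] with $\lambda$ restricted to $\Lambda$, except that we allow the multiple of the third point to be zero. The difference is immaterial here, since all our counterexamples satisfy
$$a+e^\ell b\in(0,\infty)A+K\qquad(a,b\in A,\ \ell\in L).\tag{2.1}$$
This condition implies the $\Lambda$-test for each choice of $W$.

The first lemma is the familiar greedy construction of a difference set inside a set containing long intervals.

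**Lemma 2.2.** *If $L$ is not relatively dense, then for any real numbers $T_1,T_2,\dots$ there are $t_j\ge T_j$ such that $\operatorname{dist}(t_j-t_i,L)>j$ whenever $i<j$. In particular, if $L$ is balancing then it is relatively dense.*

**Proof.** The function $\operatorname{dist}(\cdot,L)$ is even, 1-Lipschitz and unbounded, so it is unbounded on every half-line. Choose successively $t_j\ge T_j$ with $\operatorname{dist}(t_j,L)>j+\sum_{i<j}|t_i|$. For the last assertion take $T_j=j$, and let $U$ and $V$ consist of the terms of odd and even index. □

The next lemma turns a failure of convexity into a subset of $[0,1]$ that is closed under certain means of Bajraktarević type [3]. Their weight function need not have any regularity. By a *gap* of a set $D\subset[0,1]$ containing $0$ and $1$ we mean a component $(p,q)$ of $[0,1]\setminus\overline D$.

**Lemma 2.3.** *Suppose that $A$ passes the $\Lambda$-test and $B$ is not convex. Then there are a set $D\subsetneq[0,1]$ containing $0$ and $1$, and a function $\rho:D\to(0,\infty)$, such that*
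$$M_\ell(p,q):=\frac{\rho(p)\,p+e^\ell\rho(q)\,q}{\rho(p)+e^\ell\rho(q)}\in D\qquad(p,q\in D,\ \ell\in L).\tag{2.2}$$
*They can be chosen with all the following properties.*

1. *If $W=\operatorname{cor}(K)$, then $D$ has a gap.*
2. *If $Y$ is a topological linear space, $K$ is closed and $A$ is bounded, then $\rho$ is bounded.*
3. *If $Y=\mathbb R^n$ and $A,K$ are definable, then $D$ and $\rho$ are definable.*

**Proof.** Choose $c_0,c_1\in\operatorname{cone}(A)$, $w_0,w_1\in W$ and $m\in(0,1)$ such that
$$y=(1-m)(c_0+w_0)+m(c_1+w_1)\notin B.$$
Put $x_i=c_i+w_i/2\in B$ for $i=0,1$, and let
$$x_t=(1-t)x_0+tx_1,\qquad D=\{t\in[0,1]:x_t\in B\}.$$
Since $w:=y-x_m\in W$, the point $x_m$ belongs neither to $B$ nor to $K$. In particular $m\notin D$.

The whole segment $[x_0,x_1]$ misses $K$. Indeed, if $x_\tau\in K$ with $\tau\ne m$, then $x_m$ is a combination with positive coefficients of $x_\tau$ and one of $x_0,x_1$. This gives $x_m\in B+K\subset B$, which is false.

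Thus for $t\in D$ we have $x_t\in\alpha A+W$ with $\alpha>0$, and we may choose $\rho(t)>0$ such that $\rho(t)x_t\in A+W$. By the test,
$$\rho(p)x_p+e^\ell\rho(q)x_q\in A+e^\ell A+W\subset B.$$
Dividing by $\rho(p)+e^\ell\rho(q)$ gives (2.2). It remains to check the three properties.

1. If $w\in\operatorname{cor}(K)$, then $y-x_t=w+(m-t)(x_1-x_0)\in K$ for all $t$ near $m$. As $y\notin B$, these $t$ are not in $D$.
2. Otherwise there are $t_k\to\tau$ in $[0,1]$ with $\rho(t_k)\to\infty$. For suitable $a_k\in A$ the points $x_{t_k}-a_k/\rho(t_k)$ lie in $K$. They converge to $x_\tau\notin K$, a contradiction.
3. The sets $W$, $B$ and $D$ are definable, and we take for $\rho$ a definable selection. □

**Theorem 2.4.** *Suppose that $A$ passes the $\Lambda$-test. Then $B$ is convex in each of the following cases.*

1. *$L=\mathbb R$.*
2. *$W=\operatorname{cor}(K)$ and $L$ is relatively dense.*
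3. *$Y$ is a topological linear space, $K$ is closed, $A$ is bounded and $L$ is balancing.*
4. *$Y=\mathbb R^n$, $A$ and $K$ are definable, $W=\operatorname{cor}(K)$ and $L$ is unbounded.*
5. *$Y=\mathbb R^n$, $A$ and $K$ are definable, $K$ is closed and $A$ is bounded.*

**Proof.** Suppose that $B$ is not convex, and take $D$ and $\rho$ from Lemma 2.3. For $m\in(0,1)\setminus D$ define
$$g_m(t)=-\log\big(\rho(t)|t-m|\big),\qquad t\in D.$$
If $p<m<q$, the equation $M_\ell(p,q)=m$ is equivalent to $\ell=g_m(q)-g_m(p)$. Hence
$$g_m(q)-g_m(p)\notin L\qquad(p,q\in D,\ p<m<q).\tag{2.3}$$

*Case 1.* This is the known case, and it contradicts (2.3) at once.

*Case 2.* We show that relative density excludes gaps, whatever $W$ is. Take $R>\sup\operatorname{dist}(\cdot,L)$ and put $\eta=1/(1+e^R)$. Given $p'<q'$ in $D$, choose $\ell\in L$ within $R$ of $\log(\rho(p')/\rho(q'))$. Then
$$M_\ell(p',q')=(1-\sigma)p'+\sigma q'\qquad\text{with }\eta\le\sigma\le1-\eta.$$
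If $p',q'$ are close enough to the two ends of a gap, this point of $D$ lies in the gap. So there are no gaps, contrary to Lemma 2.3(1).

*Case 3.* By Lemma 2.2 and the preceding argument, $D$ is dense. Fix $m\in(0,1)\setminus D$. Since $\rho$ is bounded, $g_m(t)\to+\infty$ as $t\to m$. Therefore $U=g_m(D\cap(m,1])$ and $V=g_m(D\cap[0,m))$ are unbounded above. By (2.3), $U-V$ misses $L$, a contradiction.

For the last two cases, consider a gap $(p,q)$. If $p\in D$, put $\rho_p=\rho(p)$. If $p\notin D$, then $D$ contains an interval $(p-\delta,p)$ on which $\rho$ is continuous and monotone, and we let $\rho_p\in[0,\infty]$ be its limit at $p$. Define $\rho_q$ in the same way. Choose $p_k\to p$ and $q_k\to q$ in $D$, with $p_k\le p$ and $q_k\ge q$, such that $\rho(p_k)\to\rho_p$ and $\rho(q_k)\to\rho_q$. We make two observations.

(a) *If $\rho_p$ and $\rho_q$ are finite, then both are zero.* Otherwise we may assume by symmetry that $\rho_p>0$. Fix $\ell\in L$. The numbers
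$$z_k=\frac{\rho_p\,p+e^\ell\rho(q_k)\,q_k}{\rho_p+e^\ell\rho(q_k)}$$
exceed $p$ and converge to a number smaller than $q$. So some $z_k$ lies in the gap. But $z_k=\lim_jM_\ell(p_j,q_k)\in\overline D$, which is impossible.

(b) *If $m\in(p,q)$ and $\rho_p\in\{0,\infty\}$, then the values of $g_m$ to the left of $m$ include a half-line. If $\rho_p=0$, they include one of the form $(c,\infty)$.* This follows from the intermediate value theorem on $(p-\delta,p)$. The same holds for $q$ and the values to the right of $m$.

*Case 4.* There is a gap, and we take $m$ in it. By (a), one of $\rho_p,\rho_q$ is $0$ or $\infty$. By (b), the differences in (2.3) cover a half-line. Since $L$ is symmetric and unbounded, it meets this half-line, a contradiction.

*Case 5.* Now $\rho$ is bounded. If there is a gap, take $m$ in it and apply (a) and (b). If there is none, take any $m\in(0,1)\setminus D$. Then $g_m$ is defined and continuous on a punctured neighbourhood of $m$, and tends to $+\infty$ at $m$. In either situation the values of $g_m$ on each side of $m$ include a half-line $(c,\infty)$. The differences in (2.3) therefore cover $\mathbb R$, although $L\ne\emptyset$. □

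The following examples show that none of the conditions on $L$ can be weakened. In each of them $A\subset\mathbb R^2$ is closed, contains $0$ and satisfies (2.1).

**Example 2.5.**

1. *Let $K=\mathbb R_+\times\{0\}$ and $L\ne\mathbb R$.* Choose $c>0$ with $\log c\notin L$ and take the semialgebraic set
$$A=\{(0,0)\}\cup(\mathbb R\times\{1,-c\}).$$
For $a,b\in A$ and $\ell\in L$, the second coordinate of $a+e^\ell b$ vanishes only when $a=b=0$. Since $(0,\infty)A+K=\{y:y_2\ne0\}\cup K$, condition (2.1) holds. For $W=K$ or $W=\operatorname{icr}(K)$ we obtain $B=\{y:y_2\ne0\}\cup W$. This set contains $(-1,\pm1)$ but not $(-1,0)$.

2. *Let $K=\mathbb R_+\times\{0\}$ and suppose that $L$ is not balancing.* Choose sequences $u_j,v_j\to+\infty$ with $u_i-v_j\notin L$ for all $i,j$, and take the compact set
$$A=\{(0,0)\}\cup\{(-e^{-u_j/2},e^{-u_j}):j\ge1\}\cup\{(-e^{-v_j/2},-e^{-v_j}):j\ge1\}.$$
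Again the second coordinate of $a+e^\ell b$ vanishes only when $a=b=0$. The ratio $y_1/|y_2|$ tends to $-\infty$ along both sequences, so $(0,\infty)A+K$ and $B$ are the same as in (1).

3. *Let $K=\mathbb R^2_+$, $W=\operatorname{cor}(K)$, and suppose that $L$ is bounded.* Choose $\sigma$ with $e^{|\ell|}\le\sigma$ on $L$ and take the semialgebraic set
$$A=\{(0,0),(1,-1)\}\cup(\mathbb R\times\{2\sigma\}).$$
If $a$ or $b$ lies on the line, $a+e^\ell b$ has positive second coordinate. Otherwise it is a nonnegative multiple of $(1,-1)$. So (2.1) holds. However,
$$B=\{y:y_2>0\}\cup\{y:y_1>0,\ y_1+y_2>0\}$$
contains $(-4,1)$ and $(3,-2)$ but not their midpoint.

4. *Let $K=\mathbb R^2_+$, $W=\operatorname{cor}(K)$, and suppose that $L$ is not relatively dense.* Take $C^\infty$ functions $\chi_j,\psi_j:\mathbb R\to[0,1]$ with compact support in $(1/(j+1),1/j)$, such that $\chi_j$ attains the value $1$ and $\psi_j=1$ on the support of $\chi_j$. Put
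$$\gamma_j=(-\chi_j,e^{-j}\psi_j)\quad(j\text{ odd}),\qquad\gamma_j=(e^{-j}\psi_j,-\chi_j)\quad(j\text{ even}).$$
Choose $t_j$ as in Lemma 2.2, so large that $e^{-t_j}\|\gamma_j\|_{C^j}\le2^{-j}$. Then $F=\sum_je^{-t_j}\gamma_j$ is of class $C^\infty$. Let $A=F([0,1])$.

   Write $a_j=e^{-t_j}(-1,e^{-j})$ for odd $j$ and $a_j=e^{-t_j}(e^{-j},-1)$ for even $j$. The set $A_0=\{0,a_1,a_2,\dots\}$ satisfies $A_0\subset A\subset A_0+K$. With $Q=\mathbb R^2\setminus(-K)$, it follows that $(0,\infty)A+K=Q\cup\{0\}$, and it suffices to check (2.1) for $a,b\in A_0$.

   This is clear unless the two points have indices of opposite parity. For $i$ odd and $j$ even,
$$a_i+e^\ell a_j\in-K\iff-i\le\ell-(t_j-t_i)\le j.$$
The choice of the $t_j$ excludes this for $\ell\in L$, and the opposite order follows from the symmetry of $L$. Thus (2.1) holds, while $B=Q$ is not convex.

We can now give the classification. Say that $\Lambda$ is *conclusive* for a class of sets if $B$ is convex for every $A$ in the class that passes the $\Lambda$-test.

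**Theorem 2.6.** *Let $K\subset\mathbb R^n$, $n\ge2$, be a nontrivial closed pointed convex cone. Consider the following situations.*

- **(I)** *GSCL with $K$ solid.*
- **(II)** *GSCL with $K$ not solid; or PGSCL with $Y_1\ne\{0\}$ and $K_2\cup(-K_2)\ne Y_2$; or GCL with $n\ge3$.*

*A nonempty set $\Lambda\subset(0,1)$ is conclusive for one of the classes below if and only if $L$ satisfies the corresponding condition. In the first two rows $K$ is assumed semialgebraic.*

| Class of sets $A$ | (I) | (II) |
|---|---|---|
| bounded semialgebraic | no condition | no condition |
| semialgebraic | $L$ unbounded | $L=\mathbb R$ |
| bounded (or compact) | $L$ relatively dense | $L$ balancing |
| arbitrary | $L$ relatively dense | $L=\mathbb R$ |

**Proof.** Sufficiency is Theorem 2.4. For necessity we place the examples in a suitable two-dimensional subspace $P$.

In situation (I), let $P$ contain an interior point of $K$. In suitable coordinates $K\cap P=\mathbb R^2_+$ and $W\cap P=\operatorname{cor}(\mathbb R^2_+)$.

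In situation (II), we choose $P$ so that $K\cap P=\mathbb R_+e$ with $0\ne e\in W$.

- For GSCL, take the span of a point $e\in\operatorname{icr}(K)$ and a vector outside $\operatorname{span}(K)$.
- For PGSCL, take the span of $e=(e_1,0)$ and $(0,y)$, where $e_1\in\operatorname{cor}(K_1)$ and $\pm y\notin K_2$.
- For GCL, an exposed point $e$ of a compact base of $K$ gives a linear hyperplane $H$ with $K\cap H=\mathbb R_+e$. Take $P$ with $e\in P\subset H$.

Then $W\cap P$ is the ray $\mathbb R_+e$, with or without its origin.

If $L$ violates a condition in the table, let $A\subset P$ be the corresponding set of Example 2.5. It satisfies (2.1), so it passes the test in $\mathbb R^n$. But $B\cap P=\operatorname{cone}(A)+(W\cap P)$ is not convex. □

**Remark.** The five conditions in the table form a chain of strict implications:
$$L=\mathbb R\ \Rightarrow\ \text{balancing}\ \Rightarrow\ \text{relatively dense}\ \Rightarrow\ \text{unbounded}\ \Rightarrow\ \text{nonempty}.$$
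The converses fail, in this order, for $\Lambda=(0,\tfrac14)$, $\{2^{-k}:k\ge1\}$, $\{1/k!:k\ge2\}$ and $\{\tfrac12\}$. That the second of these is not balancing follows from the next section.

## 3. Density of balancing sets

Of the conditions above, only the balancing property has no evident meaning in terms of size. It is related to the Erdős problem of finding a sum of two infinite sets inside a set of integers of positive density. That problem was solved for densities above $1/2$ in [16] and in general in [17]. For our difference problem the threshold stays at $1/2$.

The proof adapts the strategy of [16]. The following lemma plays the part of Bergelson's intersectivity lemma [6].

**Lemma 3.1.** *Let $\mu_n$ be probability measures concentrated on a Borel set $X\subset\mathbb R$, with $\mu_n((-\infty,T])\to0$ for every $T$. Let $S_1,S_2,\dots$ be Borel sets with $\liminf_n\mu_n(S_k)\ge\gamma$ for every $k$. Then there are $x_i\in X$, $x_i\to+\infty$, such that*
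$$\{k\in\mathbb N:x_i\in S_k\text{ for all large }i\}$$
*has upper density at least $\gamma$.*

**Proof.** Define $\sigma:X\to\{0,1\}^{\mathbb N}$ by $\sigma(x)=(1_{S_k}(x))_k$. Let $\pi$ be a weak limit of a subsequence of the image measures $\sigma_*\mu_n$. Each closed set $C_i=\overline{\sigma(X\cap(i,\infty))}$ has $\pi$-measure one, and $\int\omega_k\,d\pi\ge\gamma$ for every $k$. By Fatou's lemma for bounded functions,
$$\int\limsup_N\frac1N\sum_{k\le N}\omega_k\,d\pi(\omega)\ge\gamma.$$
Hence the integrand is at least $\gamma$ at some $\omega\in\bigcap_iC_i$. Choose $x_i\in X\cap(i,\infty)$ such that $\sigma(x_i)$ and $\omega$ agree in the first $i$ coordinates. □

For a Lebesgue measurable symmetric set $L$, put
$$d_*(L)=\liminf_{T\to\infty}\ \inf_{x\ge0}\frac{|L\cap[x,x+T]|}{T}.$$

**Theorem 3.2.** *Every measurable symmetric balancing set $L$ satisfies $d_*(L)\ge1/2$. For $0<\varepsilon<1/4$, the set*
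$$L_\varepsilon=\{\ell\in\mathbb R:|\ell|\in\mathbb Z+[-\varepsilon,\tfrac12+\varepsilon]\}$$
*is balancing and has $d_*(L_\varepsilon)=\tfrac12+2\varepsilon$.*

**Proof.** Suppose that $\gamma:=1-d_*(L)>1/2$. Let $E$ be a symmetric Borel subset of $\mathbb R\setminus L$ that differs from it by a null set. There are intervals $I_n\subset[n,\infty)$, with lengths tending to infinity, whose normalized Lebesgue measures $\mu_n$ satisfy $\mu_n(E)\to\gamma$. To obtain them, start with intervals of length at least $n^2$ and delete an initial part of length $n$. It follows that $\mu_n(x+E)\to\gamma$ for every fixed $x$.

Choose independent random points $v_k\in I_k$ with laws $\mu_k$, and put
$$N(u)=\{k\in\mathbb N:u-v_k\in E\}.$$
By the symmetry of $E$, the event $k\in N(u)$ has probability $\mu_k(u+E)$. For each $u$, the strong law of large numbers shows that $N(u)$ almost surely has density $\gamma$. By Fubini's theorem we can fix the points $v_k$ so that
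$$X=\{u\in\mathbb R:N(u)\text{ has density }\gamma\}$$
has full Lebesgue measure.

Apply Lemma 3.1 to $S_k=v_k+E$. We obtain $u_i\in X$ with $u_i\to+\infty$, and a set $G\subset\mathbb N$ of upper density at least $\gamma$, such that
$$\text{for each }k\in G,\quad u_i-v_k\in E\ \text{ for all large }i.\tag{3.1}$$

Let $\nu_r$ be the uniform measure on $\{1,\dots,n_r\}$, where $n_r\to\infty$ is chosen so that $\liminf_r\nu_r(G)\ge\gamma$. Then
$$\liminf_r\nu_r(G\cap N(u_i))\ge2\gamma-1>0\qquad\text{for every }i.$$
Apply Lemma 3.1 again, now to the measures $\nu_r$ and the sets $G\cap N(u_i)$. It gives integers $k_j\to\infty$ and an infinite set $H\subset\mathbb N$ such that
$$\text{for each }i\in H,\quad k_j\in G\ \text{ and }\ u_i-v_{k_j}\in E\ \text{ for all large }j.\tag{3.2}$$
After deleting finitely many terms, every $k_j$ lies in $G$.

Using (3.1) and (3.2) alternately, choose increasing indices $i_1,i_2,\dots\in H$ and $j_1,j_2,\dots$ such that $u_{i_r}-v_{k_{j_s}}\in E$ for all $r,s$. Each choice is subject to finitely many requirements, all satisfied by large indices. The chosen points form two sets, unbounded above, whose difference misses $L$. So $L$ is not balancing.

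For the second assertion, let $U$ and $V$ be unbounded above. Choose $u_i\in U$ and $v_j\in V$ tending to $+\infty$ and converging modulo $1$. After deleting finitely many terms, all differences $u_i-v_j$ lie within $\varepsilon$ of one number $\theta$ modulo $1$. If $\theta\in\mathbb Z+[0,\frac12]$, take a pair with $u_i>v_j$. Otherwise $-\theta\in\mathbb Z+[0,\frac12]$, and we take a pair with $u_i<v_j$. In both cases $u_i-v_j\in L_\varepsilon$. The value of $d_*(L_\varepsilon)$ is immediate. □

In particular, in situation (II) no Lebesgue null set of weights is conclusive for compact sets. In situation (I) a single geometric sequence is conclusive for all sets.

## 4. Necessary conditions of weak efficiency

Theorem 2.4 allows the usual separation argument to be run with restricted weights.

**Theorem 4.1 (Alternative theorem).** *Suppose that $A$ passes the $\Lambda$-test and that one of the five cases of Theorem 2.4 holds. Assume that $0\notin W$ and $\operatorname{icr}(B)\ne\emptyset$. If $A\cap(-W)=\emptyset$, then there is $\mu\in K'\setminus\{0\}$ with $\mu(a)\ge0$ for all $a\in A$.*

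**Proof.** The set $B$ is convex and does not contain $0$. A point outside a convex set with nonempty intrinsic core can be separated from it by a nonzero linear functional [5]. Hence there is $\mu\ne0$ with $\mu(\alpha a+w+\beta k)\ge0$ for all $a\in A$, $w\in W$, $k\in K$ and $\alpha,\beta\ge0$. Let $\alpha$ and $\beta$ tend to infinity separately. □

The assumption on $\operatorname{icr}(B)$ is automatic if $Y$ is finite dimensional or $W=\operatorname{cor}(K)$.

Now let $K\subset Y$ and $M\subset Z$ be solid convex cones in real linear spaces, with $K\ne Y$. Given $f:X\to Y$, $g:X\to Z$ and $h:X\to\mathbb R^m$, consider
$$K-\operatorname{Min}\{f(x):x\in X,\ g(x)\in-M,\ h(x)=0\}.\tag{4.1}$$
Either kind of constraint may be absent. A feasible point $x_0$ is *weakly efficient* if no feasible $x$ satisfies $f(x)\in f(x_0)-\operatorname{cor}(K)$. We use the constraint qualification
$$g(\bar x)\in-\operatorname{cor}(M)\text{ and }h(\bar x)=0\text{ for some }\bar x\in X,\qquad0\in\operatorname{int}\operatorname{conv}h(X).\tag{4.2}$$

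**Theorem 4.2.** *Let $x_0$ be weakly efficient for (4.1), and assume (4.2). Take the ordering cone $K\times M\times\{0\}$ and*
$$A=\{(f(x)-f(x_0),g(x),h(x)):x\in X\},\qquad W=\operatorname{cor}(K\times M)\times\{0\}.$$
*Suppose that $A$ passes the $\Lambda$-test and that one of the five cases of Theorem 2.4 holds for these data. Then there is a linear operator $T:Z\times\mathbb R^m\to Y$, with $T(M\times\{0\})\subset K$ and $T(g(x_0),0)=0$, such that $x_0$ is weakly efficient for*
$$K-\operatorname{Min}\{f(x)+T(g(x),h(x)):x\in X\}.$$

**Proof.** The set $B$ is convex. Its projection $\operatorname{cone}(h(X))$ is therefore convex, and equals $\mathbb R^m$ by (4.2). Fix $(w,0)\in W$. Given any $(v,u)\in(Y\times Z)\times\mathbb R^m$, choose $v'$ with $(v',u)\in B$. For small $t>0$,
$$(w,0)+t(v,u)=t(v',u)+(w+t(v-v'),0)\in B.$$
Thus $\operatorname{cor}(B)\ne\emptyset$.

Weak efficiency gives $A\cap(-W)=\emptyset$. By Theorem 4.1 there is a nonzero triple $(\mu,\xi,\eta)\in K'\times M'\times\mathbb R^m$ such that
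$$\mu(f(x)-f(x_0))+\xi(g(x))+\eta\cdot h(x)\ge0\qquad(x\in X).$$
Taking $x=x_0$ gives $\xi(g(x_0))=0$. If $\mu=0$, then $x=\bar x$ gives $\xi=0$, and (4.2) gives $\eta=0$. Hence $\mu\ne0$.

Following [12, Theorem 3.8], choose $e\in K$ with $\mu(e)=1$ and set $T(z,u)=(\xi(z)+\eta\cdot u)e$. Then $x_0$ minimizes $\mu\circ(f+T(g,h))$ on $X$. Since $\mu$ is strictly positive on $\operatorname{cor}(K)$, the conclusion follows. □

**Remark.** The condition on $h(X)$ in (4.2) does not appear in [12, Theorem 3.8], but it cannot be dropped. For $X=\mathbb R$, $K=M=\mathbb R_+$, $f(x)=x$, $g(x)=-1$ and $h(x)=x^2$, the set $B$ is convex and there is no multiplier at $x_0=0$.

The conditions on $L$ are also necessary for these two theorems. In each part of Example 2.5, with $W=\operatorname{icr}(K)$, we have $A\cap(-W)=\emptyset$ and $\operatorname{conv}(B)=\mathbb R^2$. So the conclusion of Theorem 4.1 fails. Now minimize $y_1$ over $A$, subject to $y_2=0$ in parts (1) and (2), and subject to $y_2\le0$ in parts (3) and (4). The origin is optimal and (4.2) holds, but there is no multiplier.

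**Corollary 4.3.** *Let $X\subset\mathbb R^d$ be compact and semialgebraic, let $Y,Z$ be finite dimensional, and let $K,M$ be closed and semialgebraic. Let $f,g,h$ be real analytic on a neighbourhood of $X$. If $x_0$ is weakly efficient, (4.2) holds, and the set $A$ of Theorem 4.2 passes the test for the single weight $1/2$, then the conclusion of Theorem 4.2 holds. The statement is false with $C^\infty$ in place of real analytic, even for $X=[0,1]$, a scalar objective and one inequality constraint.*

**Proof.** The set $A$ is bounded and definable in $\mathbb R_{\rm an}$, so case 5 of Theorem 2.4 applies. For the last assertion take $x_0=0$ and $(f,g)=F$ from Example 2.5(4), with $L=\{0\}$. □
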